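# Optimal regret exponents for tracking generalized Nash equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players in a time-varying strongly monotone game share convex constraints, and each is judged by its own dynamic regret against the variational generalized Nash equilibrium. We ask how much the worst-off player must lose per round if the equilibrium moves by at most $\delta$ per round while its multipliers vary arbitrarily in a bounded range. Path-length bounds give $\mathcal O(\delta)$. We determine the answer up to constant factors for smooth constraints with independent active gradients. It depends on how well player-dependent prices can imitate uniform prices. For polynomial constraints it is $\delta^\nu$, where $\nu\in[1,2]$ is rational. One active constraint gives $\nu=2$, and with scalar actions two overlapping active constraints give $\nu=1$. With two-dimensional actions, every rational number in $[1,2]$ occurs, already for linear constraints with coefficients $0$ and $1$. A distributed algorithm attains these rates without violating the constraints. The lower bounds hold even for centralized algorithms that are charged only for cumulative violation.

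## I. INTRODUCTION

When selfish agents draw on common resources, the usual solution concept is the generalized Nash equilibrium (GNE). The variational GNE is singled out because it charges every player the same price for each resource. Lu, Li and Wang [1] studied how networked players can follow this equilibrium when their costs change and are revealed only after each decision. Two features of their formulation matter here. Every player has its own regret. Moreover, the difficulty of an instance is measured only by the path length $\Theta_T$ of the equilibrium, so the movement of the prices is unrestricted.

The regret bound stated in [1] is $\mathcal O(T^{1/2+\eta}\sqrt{1+\Theta_T}+T^{1-\eta/2})$ for $0<\eta<1/2$. In [2], the bound $\mathcal O(T^{7/8}+T^{5/6}\sqrt{\Theta_T})$ is given for time-varying constraints. Bandit feedback, delays and stochastic costs are treated in [3]–[5]. In [6], a tracking error $\mathcal O(\delta)$ is obtained under equality constraints when both the equilibrium and its multiplier move at speed $\delta$. In [7], the squared tracking error of contractive algorithms is bounded by the squared path length. For a single strongly convex objective, regret $\mathcal O(1+\Theta_T)$ is attainable [8], also over networks [9]. The squared path length bounds that regret when the gradients at the minimizers are small [10], [11].

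For an equilibrium moving at speed $\delta$ along binding constraints, these results give individual regret $\mathcal O(T\delta)$ at best. Marginal costs do not vanish at such an equilibrium, so a tracking error of size $\delta$ transfers value of order $\delta$ between players. These transfers cancel in the sum, and one may hope to repay them later. To our knowledge, whether they can be repaid has not been asked.

We answer this question with matching upper and lower bounds. The optimal algorithm departs deliberately from the variational GNE, in favour of the players who have lost most. Its regret is of order $T\delta^\nu$, with an exponent determined by the constraints. For example, with one active capacity constraint and $\delta=T^{-1/2}$, every player has regret $\mathcal O(\log T)$, although the path length can be of order $\sqrt T$.

Several tools are borrowed. Weighting the players goes back to Rosen [12], and is used for fair selection in static games in [13]. Our weight update is Blackwell's approachability method [14] in the online gradient form of [15]. Delays are handled by interleaving, as in [16]. The new contributions are the characterization of the minimax regret, the response map that attains it, and the determination of the possible exponents.

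Section II gives the model and the algorithm. Section III contains the results, Section IV works out examples, and Section V concludes. The lemmas are proved in the Appendix.

**Notations.** The Euclidean norm is $\|\cdot\|$, the projection onto $S$ is $P_S$, and $[a]_+=\max(a,0)$ componentwise. The vectors $\mathbf 1$ and $\mathbf e_i$ are the all-ones vector and the $i$th unit vector. For $w\in\mathbb R^n$ we put $W=\operatorname{diag}(w)\otimes I_m$. Positive constants $c,C$ may change between occurrences. They depend on the fixed data in Assumptions 1–3, but never on $T$, $\delta$, the weights or the cost sequence.

## II. PROBLEM FORMULATION

### A. Individual regret under bounded drift

There are $n\ge2$ players. In round $t$, player $i$ chooses $x_i(t)\in\Omega_i\subset\mathbb R^m$ and then learns its cost function $J_i^t$, which is differentiable in $x_i$. Put $\Omega=\prod_i\Omega_i$ and
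$$\chi=\Big\{x\in\Omega:\ \sum_{i=1}^n g_i(x_i)\le0\Big\},\qquad g_i:\mathbb R^m\to\mathbb R^r .$$
Each $\Omega_i$ is defined by finitely many inequalities. We list all constraints as $h_j(x)\le0$, $1\le j\le N$, with the $r$ shared ones first. For $z\in\chi$ let $I(z)=\{j:h_j(z)=0\}$. We call $z$ *regular* if the gradients $\nabla h_j(z)$, $j\in I(z)$, are linearly independent.

**Assumption 1.** The functions $h_j$ are convex and $C^2$ on $\mathbb R^{nm}$, and $\Omega$ is compact. A nonempty compact set $K\subset\chi$ and a radius $R>0$ are given such that every point of $K_R=\{z\in\chi:\operatorname{dist}(z,K)\le R\}$ is regular.

The set $K$ is the region in which the equilibrium moves, and may be all of $\chi$. We fix $\kappa\ge1$ bounding every $\|\nabla h_j\|$ within distance $1$ of $\Omega$.

**Assumption 2.** The pseudo-gradient $F^t$, with blocks $F_i^t=\nabla_{x_i}J_i^t$, is $\mu$-strongly monotone and $L$-Lipschitz on $\Omega$. Moreover, $\|F^t(x^*(t))\|\le G$. Here $0<\mu\le L$, $G>0$, and $x^*(t)$ is the variational GNE, that is, the unique point of $\chi$ (see [17]) such that
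$$\langle F^t(x^*(t)),x-x^*(t)\rangle\ge0\quad\text{for all }x\in\chi. \tag{1}$$

**Assumption 3.** The communication graph is undirected and connected, with diameter $D$. Neighbours exchange one message after each round. Each player knows the functions $h_j$ and its own revealed cost functions.

As in [1], the regrets and the violation are
$$\mathcal R_i(T)=\sum_{t=1}^T\big(J_i^t(x_i(t),x^*_{-i}(t))-J_i^t(x^*(t))\big),\qquad \mathcal R_g(T)=\Big\|\Big[\sum_{t=1}^T\sum_{i=1}^n g_i(x_i(t))\Big]_+\Big\| .$$
The path length in excess of speed $\delta$ is
$$\Theta_T(\delta)=\sum_{t=1}^{T-1}\big[\|x^*(t+1)-x^*(t)\|-\delta\big]_+ ,$$
so that $\Theta_T=\Theta_T(0)$. For $S\subset\chi$, define the minimax regret
$$\mathfrak R_S(T,\delta)=\inf\ \sup\ \mathbb E\max\{\mathcal R_1(T),\dots,\mathcal R_n(T),\mathcal R_g(T)\}.$$
The infimum is over all online algorithms with actions in $\Omega$, including randomized and centralized ones that know $T$ and $\delta$. The supremum is over cost sequences satisfying Assumption 2 with $x^*(t)\in S$ for all $t$ and $\Theta_T(\delta)=0$.

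**Problem 1.** Determine the order of the minimax regret, and attain it with a distributed algorithm.

**Remark 1.** In [1], a player starts with its own constraint data only. Polynomial constraints can be made common knowledge by relaying their coefficients during the first $D$ rounds, which adds $\mathcal O(1)$ to the regrets and the violation. Thus we do not keep the constraints private, but cost functions are never transmitted. We also assume more smoothness and constraint regularity than [1]. The Lipschitz condition in all variables is as in [2], [6].

### B. A distributed algorithm with adaptive weights

For $w\in[1,2]^n$ and $a\in\mathbb R^{nm}$, let
$$b_w(a)=\min_{\lambda\in\mathbb R}\|Wa-\lambda a\| .$$
The minimum is attained at $\lambda_w(a)=\langle Wa,a\rangle/\|a\|^2\in[1,2]$, where we set $\lambda_w(0)=1$. Since $\|W-\lambda I\|\le1$ for $\lambda\in[1,2]$, the function $b_w$ is $1$-Lipschitz and $b_w(a)\le\|a\|$.

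Given $0<\delta\le1/2$, set
$$\gamma=\frac{\mu}{L^2},\quad q=1-\frac{\mu^2}{2L^2},\quad \varrho=\frac{2D\delta}{1-q},\quad M=\Big\lceil\frac{2\log\delta}{\log q}\Big\rceil,\quad \tau=(M+1)D .$$
Let $H\ge1$ be the geometric constant of Lemma 1 below.

For $\xi\in\chi$ and $w\in[1,2]^n$, put $a_j=\nabla h_j(\xi)$ and $I_\xi=\{j:h_j(\xi)\ge-\kappa\varrho\}$. Define
$$\pi_j=\begin{cases}\varrho\, b_w(a_j)+\lambda_w(a_j)\,|h_j(\xi)|,& j\in I_\xi,\\ -2\kappa H\,|h_j(\xi)|,& j\notin I_\xi .\end{cases}$$
The *response* $X(\xi,w)$ is the minimizer over $\chi$ of the strongly convex function
$$\Phi(x)=\|x-\xi\|^2+\max_j\big[\langle Wa_j,\xi-x\rangle+\pi_j\big]_+ . \tag{2}$$
The second term bounds the weighted loss per unit price, whichever constraint turns out to carry the price.

Choose a common starting point $\xi(1)=\dots=\xi(D)\in\chi$, and let $w(1)=\dots=w(\tau)=\mathbf 1$. With $\xi^0(t)=\xi(t)$, the algorithm is
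$$\begin{cases}x(t)=X(\xi(t),w(t)),\\[2pt] \xi^{l+1}(t)=P_\chi\big[\xi^l(t)-\gamma F^t(\xi^l(t))\big],\qquad 0\le l<M,\\[2pt] \xi(t+D)=\xi^1(t),\\[2pt] w_i(t+\tau)=P_{[1,2]}\big[w_i(t)+\hat\phi_i(t)\big],\end{cases} \tag{3}$$
where $\hat\phi_i(t)=\langle F_i^t(\xi^M(t)),\,x_i(t)-\xi_i^M(t)\rangle$. The point $\xi(t)$ is a rough forecast of the equilibrium. The point $\xi^M(t)$ is an accurate estimate obtained afterwards, from which each player assesses its loss.

The algorithm respects Assumption 3. Suppose all players know $\xi^l(t)$ at the start of round $t+lD$. In that round player $i$ evaluates $F_i^t(\xi^l(t))$, and after $D$ relays everyone can form $\xi^{l+1}(t)$. Likewise, $w_i(t+\tau)$ is computed in round $t+MD$ and reaches everyone by round $t+\tau$. In each round a player evaluates at most $M+1=\mathcal O(\log(1/\delta))$ gradients of its own recent costs, and a link carries $\mathcal O(nmM)$ numbers.

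## III. MAIN RESULTS

For $z\in\chi$, $w\in[1,2]^n$ and $y\in\mathbb R_+^{I(z)}$, define
$$B(z,w,y)=\sum_{j\in I(z)}y_j\,b_w(\nabla h_j(z)),\qquad E(z,w,y)=\min_{y'\ge0}\Big\|\sum_{j\in I(z)}(y_jW-y_j'I)\nabla h_j(z)\Big\| .$$
To interpret these quantities, suppose player $i$ is charged the personal prices $w_iy$. Then $B$ measures the *amount* of price discrimination. It vanishes exactly when all users of each priced constraint have the same weight. The quantity $E$ measures the *visibility* of the discrimination. It is the distance from the resulting marginal charges to those produced by some uniform price $y'$.

Call $(z,w,y)$ *admissible for $S$* if $z\in S$ and $\|y\|_1\le1$, and put
$$\Psi_S(\delta)=\delta^2+\sup\{\delta B(z,w,y)-E(z,w,y)^2:\ (z,w,y)\text{ admissible for }S\}.$$
Both $B$ and $E$ are positively homogeneous in $y$. On admissible triples, $B\le\kappa$ and $E\le2\kappa$. Therefore
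$$\delta^2\le\Psi_S(\delta)\le\delta^2+\kappa\delta,\qquad \Psi_S(s\delta)\le s^2\Psi_S(\delta)\quad(s\ge1), \tag{4}$$
where the last inequality follows on replacing $y$ by $y/s$.

**Theorem 1.** Under Assumptions 1–3, the following hold for all sufficiently small $\delta>0$ and all $T\ge1$.

(i) If $x^*(t)\in K$ for all $t$, then algorithm (3) has $\mathcal R_g(T)=0$, and for every player
$$\mathcal R_i(T)\le C\big(T\,\Psi_{K_R}(\delta)+\Theta_T(\delta)+\log(1/\delta)\big). \tag{5}$$
The same bound holds for $\sum_{t=1}^T\|x(t)-x^*(t)\|^2$.

(ii) $\mathfrak R_{K_R}(T,\delta)\ge c\,T\,\Psi_K(\delta)$.

If $K=\chi$, then $K_R=K$, and the bounds match up to the additive logarithm. For polynomial constraints they also match locally, and the rate is a power of $\delta$.

**Corollary 1.** Suppose in addition that the $h_j$ are polynomials and $K$ is semialgebraic. There is a rational number $\nu=\nu(K)\in[1,2]$ such that, for each sufficiently small $R$, all sufficiently small $\delta$ and all $T$,
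$$c\,T\delta^\nu\le\mathfrak R_{K_R}(T,\delta)\le C\big(T\delta^\nu+\log(1/\delta)\big).$$
Algorithm (3) attains the upper bound. Moreover,
$$\nu=\frac{2k}{2k-1},$$
where $k\ge1$ is the least exponent for which an inequality $E\ge cB^k$ holds on all triples admissible for $K_R$. If there is no such exponent, then $\nu=1$.

Thus regret is large exactly when price discrimination can be disguised as uniform pricing. The next theorem computes the exponent. We write $\nu(z)$ for $\nu(\{z\})$.

**Theorem 2.** Let all constraints be affine, with $g_i(x_i)=A_ix_i-d_i$, and let $z\in\chi$ be regular.

(i) If no player occurs in two constraints active at $z$, then $\nu(z)=2$.

(ii) If $m=1$ and some player occurs in two active constraints, then $\nu(z)=1$. For any $m$, $\nu(z)=1$ at every vertex at which some active constraint involves two players.

(iii) Let $n(m-1)>2r-4$. For almost all entrywise positive matrices $A_1,\dots,A_n$, we have $\nu(z)=2$ at every regular point at which no private constraint is active.

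(iv) For every rational $\nu\in[1,2]$, there is an instance with $m=2$, $\Omega_i=[-1,1]^2$, $d_i=0$ and $A_i\in\{0,1\}^{r\times2}$ in which $0$ is regular and $\nu(0)=\nu$.

Parts (i) and (ii) completely classify scalar actions. Part (ii) also identifies settings in which the path length is the right measure of difficulty. Part (iii) shows that second-order regret is typical when many players have several activities, each using all resources.

We prove these results using five lemmas. The first collects consequences of regularity. Its part (ii) is Robinson's error bound [18].

**Lemma 1.** There are $\epsilon_0>0$ and $H\ge1$ with the following properties.

(i) Let $\xi\in\chi$, $\operatorname{dist}(\xi,K)\le\epsilon_0$ and $0\le\epsilon\le\epsilon_0$. There is $z\in K_R$ with $\|z-\xi\|\le H\epsilon$ and $\{j:h_j(\xi)\ge-\epsilon\}\subset I(z)$.

(ii) Slater's condition holds, and $\operatorname{dist}(x,\chi)\le C\max_j[h_j(x)]_+$ whenever $\operatorname{dist}(x,\Omega)\le1$.

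(iii) For $z\in K$ and $y\in\mathbb R^{I(z)}$, we have $\|y\|_1\le C\|\sum_jy_j\nabla h_j(z)\|$.

(iv) Let $z\in K$, $j\in I(z)$, $\|v\|\le\kappa$ and $0<\delta\le\epsilon_0$. There is $z'\in K_R$ with $j\in I(z')$, $\|z'-z\|\le\delta$ and
$$|\langle v,z'-z\rangle|\ge c\,\delta\operatorname{dist}(v,\mathbb R\nabla h_j(z))-C\delta^2 .$$

*Proof.* See Appendix A.

The next two lemmas control the forecast error $e(t)=\|\xi(t)-x^*(t)\|$ and the response.

**Lemma 2.** $\displaystyle\sum_{t\le T:\ e(t)>\varrho}e(t)\le C(1+\Theta_T(\delta))$.

*Proof.* See Appendix B.

**Lemma 3.** For all $\xi\in\chi$ and $w\in[1,2]^n$, we have $\min_\chi\Phi\le3\kappa\varrho$. If $\delta$ is sufficiently small and $\operatorname{dist}(\xi,K)\le\varrho$, then $\min_\chi\Phi\le C\Psi_{K_R}(\delta)$.

*Proof.* See Appendix C.

For the lower bounds, take $z\in\chi$ and a nonnegative combination $p$ of the active gradients at $z$, with $\|p\|\le G$. Let $\Gamma[z,p]$ be the game with costs
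$$J_i(x)=\frac\mu2\|x_i-z_i\|^2+\langle p_i,z_i-x_i\rangle .$$
It satisfies Assumption 2, and its variational GNE is $z$. Random choices between two such games give the following bounds.

**Lemma 4.** For sufficiently small $\delta$, we have $\mathfrak R_{K_R}(T,\delta)\ge cT\delta^2$. There are also constants $0<c_0\le C_0$ such that every triple admissible for $K$ satisfies
$$\mathfrak R_{K_R}(T,\delta)\ge T\big(c_0\delta B-C_0E^2-C_0\delta^2\big).$$

*Proof.* See Appendix D.

**Lemma 5.** For all integers $1\le s_0<s_1$, there is an instance of the form in Theorem 2(iv), with $0$ regular, having two properties.

(i) $B\le CE^{s_0/s_1}$ on all triples admissible for $\{0\}$.

(ii) For every $\epsilon\in(0,1)$, some such triple has $B\ge c\epsilon^{s_0}$ and $E\le C\epsilon^{s_1}$.

*Proof.* See Appendix E.

**Proof of Theorem 1.** (i) All actions lie in $\chi$, so $\mathcal R_g(T)=0$. Define
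$$\phi_i(t)=\langle F_i^t(x^*(t)),x_i(t)-x_i^*(t)\rangle .$$
By (1) and the Lipschitz condition,
$$\langle\mathbf 1,\phi(t)\rangle\ge0,\qquad \mathcal R_i(T)\le\sum_{t=1}^T\Big(\phi_i(t)+\frac L2\|x(t)-x^*(t)\|^2\Big). \tag{6}$$

We first bound the weighted sum $\langle w(t),\phi(t)\rangle$. Fix $t$, omit it from the notation, and write $z=x^*(t)$ and $\Phi_*=\min_\chi\Phi$. From (2),
$$\|x-z\|^2\le2\Phi_*+2e^2 .$$
The KKT conditions give $F^t(z)=-\sum_{j\in I(z)}y_j\nabla h_j(z)$ with $y\ge0$, and Lemma 1(iii) gives $\|y\|_1\le C$. We also have $\|\nabla h_j(z)-a_j\|\le Ce$ and $\langle Wa_j,\xi-x\rangle\le\Phi_*-\pi_j$. Hence
$$\langle w,\phi\rangle=\sum_{j\in I(z)}y_j\langle W\nabla h_j(z),z-x\rangle\le C(\Phi_*+e^2)+\sum_{j\in I(z)}y_j\big(\langle Wa_j,z-\xi\rangle-\pi_j\big). \tag{7}$$
Note that $|h_j(\xi)|\le\kappa e$ for every $j\in I(z)$.

Suppose $e\le\varrho$. Then $I(z)\subset I_\xi$. For $j\in I(z)$, convexity gives $\langle a_j,z-\xi\rangle\le|h_j(\xi)|$, and therefore
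$$\langle Wa_j,z-\xi\rangle\le\lambda_w(a_j)\langle a_j,z-\xi\rangle+\varrho\,b_w(a_j)\le\pi_j .$$
By (4), (7) and Lemma 3, both $\langle w,\phi\rangle$ and $\|x-z\|^2$ are at most $C\Psi_{K_R}(\delta)$.

Suppose instead that $e>\varrho$. Then $\Phi_*\le3\kappa e$, and $-\pi_j\le2\kappa^2He$ for $j\in I(z)$. Since $e$ is bounded, both quantities are at most $Ce$.

Put $Z=1+T\Psi_{K_R}(\delta)+\Theta_T(\delta)$. The two cases and Lemma 2 yield
$$\sum_{t=1}^T\langle w(t),\phi(t)\rangle\le CZ,\qquad \sum_{t=1}^T\|x(t)-x^*(t)\|^2\le CZ. \tag{8}$$

We now pass to a single player $i$. Let $w^\circ=\mathbf 1+\mathbf e_i\in[1,2]^n$. Projections are nonexpansive, so
$$2\langle w^\circ-w(t),\hat\phi(t)\rangle\le\|w(t)-w^\circ\|^2-\|w(t+\tau)-w^\circ\|^2+\|\hat\phi(t)\|^2 . \tag{9}$$
The map $x\mapsto P_\chi[x-\gamma F^t(x)]$ fixes $x^*(t)$ and has Lipschitz constant at most $\sqrt{1-\mu^2/L^2}\le q$. Since $q^M\le\delta^2$, it follows that $\|\hat\phi(t)-\phi(t)\|\le C\delta^2$. Also $\|\phi(t)\|\le G\|x(t)-x^*(t)\|$.

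Sum (9) over $t$. The distance terms telescope to at most $\tau$, because $w(1)=\dots=w(\tau)=\mathbf 1$. Using (6) and (8), we obtain
$$\sum_{t=1}^T\phi_i(t)\le\sum_{t=1}^T\langle w^\circ,\phi(t)\rangle\le\frac\tau2+CZ .$$
Together with (6) and (8), this proves (5).

(ii) Apply Lemma 4 with $y$ replaced by $(c_0/C_0)y$, and take the supremum over admissible triples. This gives
$$\frac{c_0^2}{C_0}\,T\big(\Psi_K(\delta)-\delta^2\big)\le\mathfrak R_{K_R}(T,\delta)+C_0T\delta^2 .$$
The first part of Lemma 4 bounds $T\delta^2$ by $C\,\mathfrak R_{K_R}(T,\delta)$, and the claim follows. ∎

**Remark 2.** If the weights are frozen at $\mathbf 1$, then $B=0$, and the proof of Lemma 3 works with $\delta^2$ in place of $\Psi_{K_R}(\delta)$. Inequalities (6) and (8) then give
$$\sum_{i=1}^n\mathcal R_i(T)\le C\big(1+T\delta^2+\Theta_T(\delta)\big).$$
So the total loss can always be made second order. Exponents below $2$ arise entirely from the need to protect each player separately.

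**Proof of Corollary 1.** We use two standard facts from real algebraic geometry [19]. First, a set defined from semialgebraic sets by a first-order formula is semialgebraic. Second, a positive semialgebraic function of $\delta$ is asymptotic, as $\delta\downarrow0$, to a positive multiple of a rational power of $\delta$.

The first fact shows that $(R,\delta)\mapsto\Psi_{K_R}(\delta)$ is semialgebraic. The second gives an exponent $\nu_R$ for each $R$, and $\nu_R\in[1,2]$ by (4).

The graph of this function is described by sign conditions on finitely many polynomials. Fix $R$ and discard the polynomials that become identically zero. The graph of $\Psi_{K_R}$ has empty interior, so the product of the remaining polynomials vanishes on it. Thus $(\delta,\Psi_{K_R}(\delta))$ satisfies a nontrivial polynomial equation whose degree is bounded independently of $R$. Two distinct monomials in this equation must have the same order as $\delta\downarrow0$. Hence $\nu_R$ is a ratio of bounded integers and takes finitely many values. It is monotone in $R$, so it equals a constant $\nu$ for all small $R$.

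Apply Theorem 1(i) to the set $K_R$ with radius $R$, and Theorem 1(ii) to $K_{R/2}$ with radius $R/2$. The inclusions $(K_R)_R\subset K_{2R}$ and $(K_{R/2})_{R/2}\subset K_R$ give the two bounds.

Finally, let $k\ge1$. If $E\ge cB^k$, then Young's inequality gives $\Psi_{K_R}(\delta)\le C\delta^{2k/(2k-1)}$ for $\delta\le1$. Conversely, this bound implies $E^2\ge\delta B-C\delta^{2k/(2k-1)}$. Taking $\delta$ to be a small constant multiple of $B^{2k-1}$ gives $E\ge cB^k$. This equivalence proves the formula for $\nu$. ∎

**Proof of Theorem 2.** The gradients $a_j$ are now constant. Near $z$ the active set can only shrink. For a price vector supported on the smaller set, this leaves $B$ unchanged and cannot decrease $E$. It therefore suffices to compare $B$ and $E$ at $z$.

(i) The active gradients have disjoint supports. Hence $E^2=\sum_jy_j^2b_w(a_j)^2\ge B^2/N$, and $k=1$. The same argument applies to nonlinear constraints.

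(ii) It suffices to find a triple with $E=0<B$. Let $m=1$, let two active gradients have intersecting supports, and let $S$ be the union of these supports. Choose $y>0$ with $\|y\|_1\le1$ such that $p=\sum_jy_ja_j$ has no zero coordinate in $S$.

Let $a$ be either of the two gradients. For small $s>0$, put $w_i=\frac32+s\,(a)_i/p_i$ for $i\in S$, and $w_i=\frac32$ otherwise. Then $Wp=\frac32p+sa$, so $E=0$. If $B=0$, then $(a)_i/p_i$ is constant on each of the two supports, and hence on $S$. If this happened for both choices of $a$, the two gradients would be parallel, contrary to regularity.

At a vertex, for any $m$, every $y>0$ gives a vector $p$ in the interior of the cone generated by the active gradients. Any $w$ close to $\frac32\mathbf 1$ with distinct entries then has $E=0<B$.

(iii) There are finitely many active sets, and deleting rows preserves $n(m-1)>2r-4$. We may therefore assume that all $r$ rows are active and, by (i), that $r\ge2$.

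For a fixed two-dimensional subspace of $\mathbb R^r$, the condition that every $A_i^T$ has rank at most one on it has codimension $n(m-1)$. These subspaces form a variety of dimension $2r-4$. Hence, outside a semialgebraic set of positive codimension, the matrices admit no such subspace. Compactness then gives
$$\sum_i\|A_i^Ty\wedge A_i^Tv\|\ge c\|y\|\|v\|\quad\text{whenever }v\perp y. \tag{10}$$

Let $y\ge0$ be nonzero, and write the minimizer in $E$ as $y'=\lambda y+v$ with $v\perp y$. For every $i$,
$$\|(w_i-\lambda)A_i^Ty-A_i^Tv\|\le E .$$
Taking the exterior product with $A_i^Ty$ and using (10) gives $\|v\|\le CE$. Positivity gives $\|A_i^Ty\|\ge c\|y\|_1$, so $|w_i-\lambda|\,\|y\|_1\le CE$ for all $i$. Thus $B\le CE$.

(iv) Lemma 5 gives $k=s_1/s_0$, and so $\nu=2s_1/(2s_1-s_0)$. These values exhaust the rationals in $(1,2)$. The endpoints follow from the scalar cases of (i) and (ii), on appending a zero column to each $A_i$. ∎

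## IV. ILLUSTRATIVE EXAMPLES

In the first two examples, $\Omega_i=[-1,1]$ and $G\ge2$.

*One resource.* Let the constraint be $x_1+x_2\le0$, and put $\epsilon=\delta/\sqrt2$. Alternate the games $\Gamma[0,0]$ and $\Gamma[(\epsilon,-\epsilon),(1,1)]$. If the players always play the previous equilibrium, player 1 loses at least $\epsilon$ in every second round and gains in none. Its regret is of order $T\delta$, although the tracking error is only $\delta$. Algorithm (3) has regret $\mathcal O(T\delta^2+\log(1/\delta))$ on this sequence, and on every other sequence of speed $\delta$ near the origin.

*Two overlapping resources.* Let the constraints be $x_1+x_2\le0$ and $x_2+x_3\le0$. The weights $w=(1,\frac32,2)$ and the prices $y=(\frac12,\frac12)$ give the marginal charges $(\frac12,\frac32,1)$. The uniform prices $y'=(\frac12,1)$ give the same charges, so $\nu(0)=1$.

The lower bound can be checked directly. Put $\epsilon=\delta/\sqrt3$, and in each round toss a fair coin between $\Gamma[0,(1,1,0)]$ and $\Gamma[(\epsilon,-\epsilon,\epsilon),(0,1,1)]$. For any action $x$, the expected increment of $\mathcal R_2+2\mathcal R_3$ is at least $\epsilon/2-(x_2+x_3)$. Hence every algorithm has
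$$\mathbb E\big[\mathcal R_2(T)+2\mathcal R_3(T)+\mathcal R_g(T)\big]\ge T\epsilon/2 .$$

*The Cournot market of [1].* Its feasible set is $\{x\in[0,30]^5:\sum_ix_i\le56\}$, and all its points are regular. By Theorem 2, the exponent is $1$ where the market capacity and a production bound are active together. It is $2$ everywhere else.

## V. CONCLUSIONS

We have determined the minimax individual regret for tracking a variational GNE of bounded speed under regular constraints, up to constant factors and an additive logarithm. The total loss can always be made quadratic in the speed. The loss of the worst-off player depends on how well discriminatory prices can imitate uniform ones. For polynomial constraints, its possible exponents are exactly the rationals in $[1,2]$.

The algorithm takes $\delta$ as a parameter and uses shared knowledge of the constraints. We have not shown that the same rates are attainable with unknown speed or private constraint data, and we have not optimized the dependence on the number of players or on the graph.

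## VI. APPENDIX

### A. Proof of Lemma 1

For $\bar z\in K$, complete the functions $h_j$, $j\in I(\bar z)$, by affine functions vanishing at $\bar z$ to a $C^2$ coordinate system $\psi$. By the inverse function theorem, $\psi$ maps a neighbourhood of $\bar z$ onto an open cube centred at $0$. Shrink the cube until three conditions hold: the neighbourhood lies within distance $R$ of $\bar z$; the other constraints are bounded above there by a negative number; and $\psi,\psi^{-1}$ have bounded first and second derivatives.

In this chart, feasibility means that the coordinates $h_j$ are nonpositive. The preimages of finitely many half-size open cubes cover $K$, and hence a neighbourhood of $K$. We work in these charts and take $\epsilon_0$ small.

(i) Every constraint with $h_j(\xi)\ge-\epsilon$ is a coordinate of the chart. Set these coordinates to zero and keep the others. The resulting point lies in $K_R$, within distance $C\epsilon$ of $\xi$.

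(ii) Decreasing all coordinates of a point of $K$ slightly gives a point $x^\circ$ with $\max_jh_j(x^\circ)=-\eta<0$. If $s=\max_j[h_j(x)]_+$, then $(\eta x+sx^\circ)/(\eta+s)$ is feasible by convexity. It lies within distance $Cs$ of $x$.

(iii) The active gradients are rows of $\psi'(z)$, whose inverse is uniformly bounded.

(iv) Write $v=\sum_lv_l\nabla\psi_l(z)$. Among the coordinates other than $h_j$, choose $l$ with $|v_l|$ largest. Then $|v_l|\ge c\operatorname{dist}(v,\mathbb R\nabla h_j(z))$. Put $z'=\psi^{-1}(\psi(z)-s\mathbf e_l)$, where $s$ is a small constant multiple of $\delta$. Then $z'\in K_R$, $h_j(z')=0$ and $\|z'-z\|\le\delta$. Taylor's formula gives $|\langle v,z'-z\rangle+sv_l|\le C\delta^2$. ∎

### B. Proof of Lemma 2

Put $\Delta_s=[\|x^*(s+1)-x^*(s)\|-\delta]_+$ and $\bar e(t)=[e(t)-\varrho/2]_+$. The contraction property gives
$$e(t+D)\le q\,e(t)+D\delta+\sum_{s=t}^{t+D-1}\Delta_s .$$
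Since $D\delta=(1-q)\varrho/2$, we obtain $\bar e(t+D)\le q\,\bar e(t)+\sum_{s=t}^{t+D-1}\Delta_s$. Summing over $t\le T-D$ yields
$$(1-q)\sum_{t=1}^T\bar e(t)\le D\operatorname{diam}\Omega+D\,\Theta_T(\delta).$$
Finally, $e(t)\le2\bar e(t)$ whenever $e(t)>\varrho$. ∎

### C. Proof of Lemma 3

The first claim follows from $\Phi(\xi)=\max_j[\pi_j]_+\le3\kappa\varrho$.

For the second, put $\sigma=\Psi_{K_R}(\delta)^{1/2}$, so that $\delta\le\sigma\le C\sqrt\delta$. Define the constant $C_1\ge1$ by $C_1\delta=(1+H\kappa)\varrho$. The response may have to move a distance of order $\sigma$, which can be much larger than $\delta$. We therefore use a second set of nearly active constraints,
$$I_1=\{j:h_j(\xi)\ge-3\kappa C_1\sigma\}\supset I_\xi .$$
For small $\delta$, Lemma 1(i) provides $z_0,z_1\in K_R$ with
$$I_\xi\subset I(z_0),\quad\|z_0-\xi\|\le H\kappa\varrho,\qquad I_1\subset I(z_1),\quad\|z_1-\xi\|\le C\sigma .$$

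*Choice of a direction.* For $j\in I(z_1)$, put $\bar a_j=\nabla h_j(z_1)$. Let $\mathcal N$ be the cone generated by these vectors, and let $\mathcal T$ be its polar cone. Moreau's decomposition gives, for every $v$,
$$\min_{u\in\mathcal T}\big\{\tfrac14\|u\|^2-\langle v,u\rangle\big\}=-\operatorname{dist}(v,\mathcal N)^2 .$$
Apply the minimax theorem with $u\in\mathcal T$ and $y$ in the compact set $\{y\ge0:\|y\|_1\le1\}$. With (4), it gives
$$\min_{u\in\mathcal T}\Big\{\tfrac14\|u\|^2+\max_{j\in I(z_1)}\big[C_1\delta\,b_w(\bar a_j)-\langle W\bar a_j,u\rangle\big]_+\Big\}=\max_y\big\{C_1\delta B(z_1,w,y)-E(z_1,w,y)^2\big\}\le C_1^2\sigma^2 .$$
Here a maximum over an empty index set is read as $0$.

Let $u$ be the minimizer. Then $\|u\|\le2C_1\sigma$. Since $\|a_j-\bar a_j\|\le C\sigma$ and $b_w$ is $1$-Lipschitz,
$$C_1\delta\,b_w(a_j)-\langle Wa_j,u\rangle\le C\sigma^2\qquad(j\in I_1). \tag{11}$$
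Set $\tilde x=z_0+u$. Then $\|\tilde x-\xi\|\le3C_1\sigma$.

*Approximate feasibility.* For $j\notin I_1$, we have $h_j(\tilde x)\le h_j(\xi)+3\kappa C_1\sigma\le0$. For $j\in I_1$, convexity and $u\in\mathcal T$ give
$$h_j(\tilde x)\le h_j(z_0)+\langle\nabla h_j(\tilde x),u\rangle\le\langle\bar a_j,u\rangle+C\sigma^2\le C\sigma^2 .$$
By Lemma 1(ii), $\operatorname{dist}(\tilde x,\chi)\le C\sigma^2$. The function $\Phi$ is Lipschitz near $\Omega$, uniformly in $\xi$, $w$ and $\delta$. It therefore suffices to bound each bracket in (2), evaluated at $\tilde x$, by $C\sigma^2$.

*The brackets.* If $j\in I_\xi$, then $h_j(z_0)=0$, and Taylor's formula gives $\langle a_j,\xi-z_0\rangle\le-|h_j(\xi)|+C\delta^2$. Hence
$$\langle Wa_j,\xi-z_0\rangle+\pi_j\le\lambda_w(a_j)\langle a_j,\xi-z_0\rangle+H\kappa\varrho\,b_w(a_j)+\pi_j\le C_1\delta\,b_w(a_j)+C\delta^2 .$$
Subtracting $\langle Wa_j,u\rangle$ and using (11) gives the required bound.

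If $j\in I_1\setminus I_\xi$, then $\langle Wa_j,\xi-z_0\rangle\le2\kappa^2H\varrho\le-\pi_j$, and (11) applies again.

If $j\notin I_1$, then $\langle Wa_j,\xi-\tilde x\rangle\le6\kappa C_1\sigma\le2|h_j(\xi)|\le-\pi_j$. ∎

### D. Proof of Lemma 4

In both parts, the game of each round is one of two fixed games, chosen by an independent fair coin. Their equilibria lie in $K_R$ at distance at most $\delta$. Every realization is therefore allowed in the definition of $\mathfrak R_{K_R}(T,\delta)$, and it suffices to bound expectations.

For the first part, take $z\in K$ and $z'\in\chi$ with $\|z'-z\|=\delta$. This is possible for small $\delta$, because $\chi$ is convex and has nonempty interior. Use $\Gamma[z,0]$ and $\Gamma[z',0]$. For any action $x$, the expected increment of $\sum_i\mathcal R_i$ is
$$\frac\mu4\big(\|x-z\|^2+\|x-z'\|^2\big)\ge\frac{\mu\delta^2}{8}.$$

For the second part, fix an admissible triple $(z,w,y)$. We may assume $B>0$. Write $a_l=\nabla h_l(z)$, let $y'$ attain the minimum in $E$, and put
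$$p=\sum_{l\in I(z)}y_la_l,\qquad p'=\sum_{l\in I(z)}y'_la_l .$$
Then $\|Wp-p'\|=E$. Since $p'$ is the projection of $Wp$ onto a convex cone, $\|p'\|\le2\kappa$. Lemma 1(iii) gives $\|y'\|_1\le C$. Choose $j$ with $y_jb_w(a_j)\ge B/N$.

*Choice of weights.* Put $V_0=(I+W)^{-1}$ and $V_1=I-V_0$. Their diagonal entries lie in $[\frac13,\frac23]$, and
$$V_0(p+p')-p=p'-V_1(p+p')=V_0(p'-Wp). \tag{12}$$
For $s,s'\in[1,2]$, we have $|\frac1{1+s}-\frac1{1+s'}|\ge|s-s'|/9$. The multiple of $a_j$ nearest to $V_0a_j$ has its coefficient in $[\frac13,\frac12]$. It follows that
$$\operatorname{dist}(V_0a_j,\mathbb Ra_j)\ge b_w(a_j)/9 .$$

Apply Lemma 1(iv) with $v=V_0a_j$ to obtain $z'$. Since $h_j(z)=h_j(z')=0$, we have $|\langle a_j,z'-z\rangle|\le C\delta^2$. If $\langle V_0a_j,z'-z\rangle\ge0$, set $(V,\bar y)=(V_0,y)$. Otherwise set $(V,\bar y)=(V_1,y')$. In either case, with $\bar p=\sum_l\bar y_la_l$, Lemma 1(iv) and (12) give
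$$y_j\langle Va_j,z'-z\rangle\ge c\delta B-C\delta^2,\qquad\|V(p+p')-\bar p\|\le E. \tag{13}$$

*The two games.* Let $\theta=G/(3\kappa)$, and use
$$\Gamma\big[z,\ \theta(p+p'-y_ja_j)\big]\qquad\text{and}\qquad\Gamma\big[z',\ \theta y_j\nabla h_j(z')\big].$$
Both price vectors are nonnegative combinations of active gradients and have norm at most $G$. Let $v_i$ be the weight of player $i$ in $V$. Condition on the past and on the action $x\in\Omega$. Since $\|\nabla h_j(z')-a_j\|\le C\delta$, the expected increment of $2\sum_iv_i\mathcal R_i$ is at least
$$\theta\langle V(p+p'),z-x\rangle+\theta y_j\langle Va_j,z'-z\rangle-C\delta\|x-z'\|+\frac\mu6\big(\|x-z\|^2+\|x-z'\|^2\big).$$
By (13) and Young's inequality, this is at least
$$\theta\langle\bar p,z-x\rangle+c\delta B-CE^2-C\delta^2 .$$
The private constraints hold at $x$, so convexity gives
$$\langle\bar p,z-x\rangle\ge-\sum_{l\in I(z)}\bar y_lh_l(x)\ge-\sum_{l\in I(z),\ l\le r}\bar y_lh_l(x).$$
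Summed over the rounds, the right side is at least $-\|\bar y\|\,\mathcal R_g(T)$. Therefore
$$\mathbb E\Big[2\sum_iv_i\mathcal R_i(T)+\theta\|\bar y\|\,\mathcal R_g(T)\Big]\ge T\big(c\delta B-CE^2-C\delta^2\big).$$
The coefficients on the left are nonnegative and bounded, and $\mathcal R_g(T)\ge0$. The left side is thus at most $C\,\mathbb E\max\{\mathcal R_1(T),\dots,\mathcal R_n(T),\mathcal R_g(T)\}$. ∎

### E. Proof of Lemma 5

*The instance.* Introduce resources $\alpha_{s,l}$ and $\beta_s$ for $s_0\le s<s_1$ and $0\le l\le s$, and one further resource $\omega$. Identify them with the unit vectors of $\mathbb R^r$, and set $\alpha_{s_1,0}=0$. Define
$$f_{s,0}=0,\qquad f_{s,l}=\alpha_{s,l-1}+\beta_s+\alpha_{s+1,0}\quad(1\le l\le s).$$
For each pair $(s,l)$ there are two players:

- a *checker*, whose matrix has the columns $\mathbf 1$ and $\alpha_{s,l}+\beta_s$;
- a *worker*, whose matrix has the columns $\alpha_{s,l}$ and $f_{s,l}$.

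All entries are $0$ or $1$. At the origin exactly the shared constraints are active. The columns span $\mathbb R^r$, so the origin is regular. There $E^2$ is the minimum, over $y'\ge0$, of the sum of the squared residuals
$$w_i\langle f,y\rangle-\langle f,y'\rangle ,$$
taken over all players $i$ and their columns $f$. We write $y_{s,l}=\langle\alpha_{s,l},y\rangle$.

*Proof of (i).* Let $y'$ be the minimizer, and let $\lambda$ be the weight of one fixed checker. Put $u_i=w_i-\lambda\in[-1,1]$ and $v=y'-\lambda y$. Every column $f$ of player $i$ satisfies
$$|u_i\langle f,y\rangle-\langle f,v\rangle|\le E. \tag{14}$$
For the fixed checker, this gives $|\langle\mathbf 1,v\rangle|\le E$. Hence every checker has $|u_i|\,\|y\|_1\le2E$. The second columns of the checkers then give
$$|\langle\alpha_{s,l}+\beta_s,v\rangle|\le3E .$$

Put $\vartheta_s=|\langle\beta_s,v\rangle|$ and $\vartheta_{s_1}=0$. Let $u_{s,l}$ denote $u_i$ for worker $(s,l)$. Applying (14) to its two columns gives
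$$\big|\,|u_{s,l}|\,y_{s,l}-\vartheta_s\big|\le4E,\qquad |u_{s,l}|\,\langle f_{s,l},y\rangle\le\vartheta_{s+1}+7E. \tag{15}$$
For $l\ge1$ we have $y_{s,l-1}\le\langle f_{s,l},y\rangle$, and also $|u_{s,0}|\,y_{s,s}\le1$. Regrouping a product, we obtain
$$[\vartheta_s-4E]_+^{\,s+1}\le\prod_{l=0}^s|u_{s,l}|\,y_{s,l}=|u_{s,0}|\,y_{s,s}\prod_{l=1}^s|u_{s,l}|\,y_{s,l-1}\le(\vartheta_{s+1}+7E)^s .$$
Since $E$ is bounded, downward induction on $s$ gives $\vartheta_s\le CE^{s/s_1}$.

By (15) and the bound for the checkers, $|u_i|\langle f,y\rangle\le CE^{s_0/s_1}$ for every player $i$ and each of its columns $f$. All entries are nonnegative, so
$$B\le\sum_jy_j\|(W-\lambda I)\nabla h_j\|_1=\sum_{i,f}|u_i|\langle f,y\rangle\le CE^{s_0/s_1}.$$

*Proof of (ii).* Define $y$ by
$$\langle\beta_s,y\rangle=y_{s,0}=\epsilon^s,\qquad y_{s,l}=\epsilon^{-1}\langle f_{s,l},y\rangle\quad(1\le l\le s),\qquad\langle\omega,y\rangle=\sum_{s=s_0}^{s_1-1}s\epsilon^s .$$
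Induction on $l$ gives $\epsilon^s\le y_{s,l}\le3^l\epsilon^{s-l}$. Thus $\|y\|_1$ is bounded independently of $\epsilon$. Define $v$ by
$$\langle\alpha_{s,l},v\rangle=\epsilon^s,\qquad\langle\beta_s,v\rangle=-\epsilon^s,\qquad\langle\omega,v\rangle=-\langle\omega,y\rangle .$$
Then $y'=y+v\ge0$ and $\langle\mathbf 1,v\rangle=0$.

Give every checker the weight $1$, and give worker $(s,l)$ the weight $1+\epsilon^s/y_{s,l}\in[1,2]$. The residuals of the checkers vanish, as do those of the workers' first columns. For $l\ge1$, the residual of the column $f_{s,l}$ is
$$\epsilon^{s+1}-\langle\alpha_{s+1,0},v\rangle .$$
This equals $0$ if $s<s_1-1$, and $\epsilon^{s_1}$ if $s=s_1-1$. Hence $E\le C\epsilon^{s_1}$.

The resource $\alpha_{s_0,0}$ has price $\epsilon^{s_0}$. It is used by a checker of weight $1$ and by a worker of weight $2$, so $B\ge\epsilon^{s_0}/\sqrt2$. Dividing $y$ by a constant, with the weights unchanged, makes the triple admissible. ∎

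## REFERENCES

[1] K. Lu, G. Li, and L. Wang, "Online distributed algorithms for seeking generalized Nash equilibria in dynamic environments," arXiv:2004.00525, 2020.

[2] M. Meng, X. Li, Y. Hong, J. Chen, and L. Wang, "Decentralized online learning for noncooperative games in dynamic environments," arXiv:2105.06200, 2021.

[3] M. Meng, X. Li, and J. Chen, "Decentralized Nash equilibria learning for online game with bandit feedback," arXiv:2204.09467, 2022.

[4] B. Liu, G. Wen, X. Fang, T. Huang, and G. Chen, "Distributed online generalized Nash equilibrium learning in multi-cluster games: A delay-tolerant algorithm," arXiv:2407.03578, 2024.

[5] K. Du and M. Meng, "Distributed generalized Nash equilibria learning for online stochastic aggregative games," arXiv:2501.06023, 2025.

[6] M. Bianchi, E. Benenati, and S. Grammatico, "Linear convergence in time-varying generalized Nash equilibrium problems," arXiv:2304.09593, 2023.

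[7] H. Hadiji, S. Sachs, and C. Guzmán, "Tracking solutions of time-varying variational inequalities," arXiv:2406.14059, 2024.

[8] A. Mokhtari, S. Shahrampour, A. Jadbabaie, and A. Ribeiro, "Online optimization in dynamic environments: Improved regret rates for strongly convex problems," in *Proc. IEEE Conf. Decision and Control*, 2016.

[9] N. Eshraghi and B. Liang, "Improving dynamic regret in distributed online mirror descent using primal and dual information," arXiv:2112.03504, 2021.

[10] L. Zhang, T. Yang, J. Yi, R. Jin, and Z.-H. Zhou, "Improved dynamic regret for non-degenerate functions," arXiv:1608.03933, 2016.

[11] P. Zhao and L. Zhang, "Improved analysis for dynamic regret of strongly convex and smooth functions," arXiv:2006.05876, 2020.

[12] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave N-person games," *Econometrica*, vol. 33, 1965.

[13] S. Hall, H. H. Nax, and S. Bolognani, "Fair selection of generalized Nash equilibria: A comparability perspective," arXiv:2611.09060, 2026.

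[14] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, 1956.

[15] J. Abernethy, P. L. Bartlett, and E. Hazan, "Blackwell approachability and no-regret learning are equivalent," in *Proc. Conf. Learning Theory*, 2011.

[16] M. J. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[17] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

[18] S. M. Robinson, "An application of error bounds for convex programming in a linear space," *SIAM J. Control*, vol. 13, 1975.

[19] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.
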